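\documentclass[12pt]{article}
\usepackage[vmargin=2.5cm,hmargin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

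\begin{document}

\title{The value of a nondegenerate zero-sum stochastic\\ differential game with random coefficients\\ need not be a semimartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games with random coefficients in which both players control the diffusion. In the scalar linear-quadratic models that have been solved, the value comes from a backward stochastic differential equation, and so it is a semimartingale. We show that this fails for general games. Our game has a $26$-dimensional state and compact convex control sets, and it satisfies the Isaacs condition. Its diffusion is nondegenerate and depends only on the controls, its running payoff is Lipschitz, and its terminal payoff is zero. Its value field is not a semimartingale after integration against a suitable test function, nor along the state process of any constant pair of controls. Hence the value does not solve the stochastic Hamilton-Jacobi-Bellman-Isaacs equation, even as a distribution-valued semimartingale. The main step is of independent interest: for every $\delta\in(0,1]$ we construct a uniformly elliptic Isaacs equation $F(D^2U)=0$ in dimension $27$, with ellipticity depending on $\delta$, and a viscosity solution whose Hessian is not in $L^\delta$ and whose singular set has Hausdorff dimension greater than $27-\delta$. This game is not linear-quadratic. A weaker, pointwise failure is shown for one player's value in a planar linear-quadratic game with non-convex cone constraints.
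\end{abstract}

\section{Introduction}

When the coefficients of a control problem or a game depend on the underlying noise, its value is a random field $V(t,x)$. Dynamic programming then leads formally to a backward stochastic partial differential equation (BSPDE, for short) for $V$ and its martingale integrand. For control problems this is the stochastic Hamilton-Jacobi-Bellman equation of Peng \cite{Peng}. For zero-sum games it is the stochastic Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. Either equation presupposes that the value is a semimartingale in time, at least after averaging in space.

With one player, optimality provides this structure. Along any controlled trajectory, the value plus the accumulated cost is a submartingale, so the Doob-Meyer theorem applies. This is the starting point of Tang's solution \cite{Tang} of the stochastic Riccati equation (SRE) by dynamic programming. For the general equation, see Qiu \cite{Qiu weak} on weak solutions in a special case and \cite{Qiu visc} on viscosity solutions.

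With two players the drift of the value has no sign. Zhang and Xu \cite{ZX} nevertheless solved zero-sum stochastic linear-quadratic (SLQ) games with a scalar state, random coefficients and regime switching, assuming sufficiently large control weights. They constructed the value from an indefinite SRE, and verified optimality by applying It\^o's formula to it along arbitrary controls. Tang, Li and Xiong \cite{TLX} treated a scalar model with jumps. Zhang and Xu point out that the opposed objectives destroy the monotonicity used in control theory, and they propose the multidimensional state as a further problem. This raises a question that comes before the solvability of any particular equation. Is the loss of monotonicity a technical obstacle, or can it destroy the backward equation itself?

For general games with random coefficients, Qiu and Zhang \cite{QZ} and Buckdahn, Li and Li \cite{BLL} work with viscosity solutions, for which only the test fields have to be semimartingales. Pham and Zhang \cite{PZ} conjectured, in a weak formulation, that the value process of a zero-sum game is a semimartingale under the controlled laws.

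In this paper we show that the semimartingale property can fail. Theorem \ref{thm:game} gives a game in dimension $26$ with compact convex control sets, the Isaacs condition and a nondegenerate diffusion. Its only random coefficient is the running payoff, which is a Lipschitz function of time, the state and the current value of one Brownian motion. For a suitable test function $\gamma$, the process $\int V(t,x)\gamma(x)\dd x$ is not a semimartingale. Neither is $V(t,X(t))$, for any constant pair of controls. The second statement gives a negative answer to the question of \cite{PZ} in the strong formulation used here.

The proof rests on a result about elliptic equations. For a uniformly elliptic $F$, viscosity solutions of $F(D^2U)=0$ are $C^{1,\alpha}$, and they are $C^{2,\alpha}$ if $F$ is convex or concave \cite{CC}. For general $F$, the pointwise Hessian lies in $L^\epsilon_{\rm loc}$ for a small $\epsilon>0$ depending on the ellipticity, by an estimate going back to Lin \cite{Lin}. Armstrong, Silvestre and Smart \cite{ASS} showed that for $C^1$ operators the singular set has codimension at least some such $\epsilon$. In the other direction, Nadirashvili and Vl\u{a}du\c{t} found nonclassical solutions \cite{NV1} and solutions with unbounded Hessians \cite{NV2}. Their solutions are homogeneous and singular at one point. They have square integrable Hessians, which is too much regularity for our purpose. Theorem \ref{thm:pde} gives, for each $\delta\in(0,1]$, a uniformly elliptic Lipschitz operator in dimension $27$ and a solution whose Hessian is not in $L^\delta$ and whose singular set has codimension less than $\delta$. We know of no earlier solution of a uniformly elliptic equation $F(D^2U)=0$ that lies outside $W^{2,1}_{\rm loc}$.

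Two ideas are borrowed. From \cite{NV1} we take the principle that a function solves some elliptic equation when the differences of its Hessians are indefinite. From convex integration \cite{MS,CFM} we take the use of nested oscillations of low rank. The new difficulty is that the indefiniteness must hold for all pairs of points, at all scales at once. We split the variables into three blocks. One block oscillates rapidly, while the Hessian in another block records the position and keeps the differences indefinite. The blocks then exchange roles. After three steps, the Hessian has grown by an arbitrarily large factor on a fixed fraction of the volume.

Our main example is not linear-quadratic, and we have not tried to minimize its dimension. Within the SLQ class we add an elementary planar example with closed non-convex cone constraints. There, Player 1's value at a fixed state is not a semimartingale.

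Section \ref{sec:formulation} formulates the game and states the two theorems. Section \ref{sec:pde} constructs the singular solution, and Section \ref{sec:game} derives the result on games. Section \ref{sec:lq} contains the SLQ example, and Section \ref{sec:conclusion} lists some remaining questions.

\section{Problem Formulation}\label{sec:formulation}

Fix $T>0$. Let $W$ and $\overline W$ be independent Brownian motions of dimensions $1$ and $n$, and let $\{\mathcal F_t\}$ be their augmented filtration. We write $\mathbb S^k$ for the symmetric $k\times k$ matrices. For a vector or a matrix, $|\cdot|$ is the \emph{largest absolute value of an entry}, and $\|\cdot\|$ is the Euclidean norm. A symmetric matrix is \emph{indefinite} if it has eigenvalues of both signs, and \emph{semidefinite} otherwise. In particular, the zero matrix is semidefinite.

For $k\in\{1,2\}$, let $\mathcal U_k$ be the set of progressively measurable processes on $[t,T]$ with values in a set $\Gamma_k$. The state equation is
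\begin{equation}\label{state}
\dd X(s)=\sigma(u_1(s),u_2(s))\dd W(s)+\bar\sigma(u_1(s),u_2(s))\dd\overline W(s),\qquad X(t)=x\in\R^n.
\end{equation}
Player 1 maximizes, and Player 2 minimizes,
\begin{equation}\label{payoff}
J_{t,x}(u_1,u_2)=\mathbb E\bigg[\int_t^Tf(s,W(s),X(s))\dd s\;\bigg|\;\mathcal F_t\bigg].
\end{equation}

\begin{definition}
A strategy for Player 1 is a map $\beta_1:\mathcal U_2\to\mathcal U_1$ such that controls which agree up to a stopping time have images which agree up to that time. These maps form the set $\mathcal A_1$. The set $\mathcal A_2$ is defined symmetrically.
\end{definition}

As in \cite{BL,ZX}, Player 1's value and Player 2's value are
\[
V_1(t,x)\triangleq\essinf_{\beta_2\in\mathcal A_2}\esssup_{u_1\in\mathcal U_1}J_{t,x}(u_1,\beta_2(u_1)),\qquad
V_2(t,x)\triangleq\esssup_{\beta_1\in\mathcal A_1}\essinf_{u_2\in\mathcal U_2}J_{t,x}(\beta_1(u_2),u_2).
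\]
The diffusion matrix of the pair $(W,X)$ is
\begin{equation}\label{amatrix}
a(u_1,u_2)\triangleq\begin{bmatrix}1&\sigma^\top\\ \sigma&\sigma\sigma^\top+\bar\sigma\bar\sigma^\top\end{bmatrix}\in\mathbb S^{n+1}.
\end{equation}
Our example satisfies the following three assumptions.

\begin{assumption}\label{a1}
The sets $\Gamma_1,\Gamma_2$ are compact convex subsets of Euclidean spaces. In a neighborhood of $\Gamma_1\times\Gamma_2$, the maps $\sigma,\bar\sigma$ are real analytic and $\bar\sigma$ is invertible.
\end{assumption}

\begin{assumption}\label{a2}
For all $M\in\mathbb S^{n+1}$,
\[
F(M)\triangleq\tfrac12\max_{u_1\in\Gamma_1}\min_{u_2\in\Gamma_2}\tr(a(u_1,u_2)M)=\tfrac12\min_{u_2\in\Gamma_2}\max_{u_1\in\Gamma_1}\tr(a(u_1,u_2)M).
\]
\end{assumption}

\begin{assumption}\label{a3}
The function $f:[0,T]\times\R^{n+1}\to\R$ is Lipschitz and has compact support.
\end{assumption}

The operator $F$ is then uniformly elliptic, Lipschitz, and positively homogeneous of degree one.

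\begin{lemma}\label{lem:BL}
Under Assumptions \ref{a1}--\ref{a3}, the equation
\begin{equation}\label{parabolic}
\partial_tv+F(D^2v)+f=0\quad\text{on }[0,T)\times\R^{n+1},\qquad v(T,\cdot)=0,
\end{equation}
has a unique bounded continuous viscosity solution, and $V_1(t,x)=V_2(t,x)=v(t,W(t),x)$.
\end{lemma}

\begin{proof}
Regard $(W,X)$ as the state, started at a deterministic point $(w,x)$. Buckdahn and Li \cite[Sections 3--5]{BL} treat compact control sets and continuous coefficients that are Lipschitz in the state. They prove that the two values are deterministic and are the unique viscosity solutions of the two Isaacs equations, in a class containing the bounded continuous functions. By Assumption \ref{a2}, both equations are \eqref{parabolic}. Essential extrema can be computed separately on each set of a finite partition in $\mathcal F_t$, so $w$ may be replaced by a simple $\mathcal F_t$-measurable variable. The payoff is Lipschitz in $w$ uniformly in the controls, so we may pass to the limit $w=W(t)$.
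\end{proof}

We always use the continuous version $V(t,x)\triangleq v(t,W(t),x)$ of the value. The stochastic HJBI equation of the game is the following BSPDE for a pair $(V,\Lambda)$, with $V(T,\cdot)=0$:
\begin{equation}\label{HJBI}
-\dd V=\Big\{\max_{u_1\in\Gamma_1}\min_{u_2\in\Gamma_2}\Big[\tfrac12\tr\big((\sigma\sigma^\top+\bar\sigma\bar\sigma^\top)D^2V\big)+\sigma^\top D\Lambda\Big]+f(t,W(t),x)\Big\}\dd t-\Lambda\dd W.
\end{equation}

\begin{theorem}[The value is not a semimartingale]\label{thm:game}
For $n=26$ there is a game satisfying Assumptions \ref{a1}--\ref{a3} with the following properties, for every $T'\in(0,T]$.
\begin{enumerate}[(a)]
\item If $\gamma\in C_c^\infty(\R^{26})$ equals $1$ on $[-1,1]^{26}$, then $\int V(t,x)\gamma(x)\dd x$ is not a semimartingale on $[0,T']$.
\item If $X$ is the state process for any initial state at time $0$ and any constant pair of controls, then $V(t,X(t))$ is not a semimartingale on $[0,T']$.
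\end{enumerate}
\end{theorem}

\begin{remark}
By (a), the value does not solve \eqref{HJBI} in any sense in which the equation can be integrated against test functions to give a semimartingale. This covers Sobolev solutions, and weak solutions whose drift is a measure. By (b), no It\^o formula for $V$ along all admissible controls is available. Both statements are specific to games, and they hold although the equation is uniformly superparabolic, because $\bar\sigma$ is invertible.
\end{remark}

Let $Q\triangleq[-1,1]^{27}$.

\begin{theorem}[A solution with non-integrable Hessian]\label{thm:pde}
Let $\delta\in(0,1]$ and $n=26$. There are $\Gamma_1,\Gamma_2,\sigma,\bar\sigma$ satisfying Assumptions \ref{a1} and \ref{a2}, a compact Lebesgue null set $\cC\subset\inte Q$, and a function $U\in C^1(\R^{27})\cap C^\infty(\R^{27}\setminus\cC)$, such that:
\begin{enumerate}[(a)]
\item $U$ is a viscosity solution of $F(D^2U)=0$ in $\inte Q$, and it equals a cubic polynomial near $\partial Q$;
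\item $\int_{Q\setminus\cC}|D^2U|^\delta=\infty$, and in particular $U\notin W^{2,1}_{\rm loc}(\inte Q)$;
\item $\cC$ has Hausdorff dimension greater than $27-\delta$, and no $C^2$ function touches $U$ from above or from below at a point of $\cC$.
\end{enumerate}
\end{theorem}

\section{An Isaacs equation with a non-integrable Hessian}\label{sec:pde}

We write $\xi=(\xi_1,\xi_2,\xi_3)\in(\R^9)^3$. The $9\times9$ blocks of $M\in\mathbb S^{27}$ are denoted by $M_{ab}$, and those of a Hessian by $D^2_{ab}$, for $a,b\in\{1,2,3\}$.

\subsection{Two lemmas on indefinite matrices}

A symmetric matrix is \emph{hollow} if its diagonal vanishes. The largest entry of a semidefinite matrix, in absolute value, is attained on the diagonal. Hence
\begin{equation}\label{hollow}
Z\text{ hollow and }Z+Y\text{ semidefinite}\quad\Longrightarrow\quad|Z|\leq2|Y|.
\end{equation}
We also use that a matrix with an indefinite principal submatrix is indefinite.

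\begin{definition}
An \emph{indefinite cone} is a smooth embedded submanifold of $\mathbb S^{27}$, invariant under multiplication by positive numbers, such that all differences of distinct points and all nonzero tangent vectors are indefinite.
\end{definition}

Congruences $M\mapsto S^\top MS$ with $S$ invertible map indefinite cones to indefinite cones.

\begin{lemma}\label{lem:graph}
Let $\mathcal E$ be a set of off-diagonal positions, let $I$ be the set of indices occurring in $\mathcal E$, and let $|Z|_{\mathcal E}$ be the largest absolute value of an entry of $Z$ in $\mathcal E$. Let $\mathcal Z$ be the set of hollow matrices in $\mathbb S^{27}$ whose entry at one fixed position of $\mathcal E$ is positive. Suppose that $G:\mathcal Z\to\mathbb S^{27}$ is smooth, Lipschitz, positively homogeneous of degree one, and depends only on the entries in $\mathcal E$. Suppose also that the $I\times I$ entries of $G(Z)-G(Z')$ are bounded by $\frac14|Z-Z'|_{\mathcal E}$. Then $\{Z+G(Z):Z\in\mathcal Z\}$ is an indefinite cone.
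\end{lemma}

\begin{proof}
Let $Z\neq Z'$ and $Y=G(Z)-G(Z')$. If $|Z-Z'|_{\mathcal E}=0$, then $Y=0$, and $Z-Z'$ is indefinite by \eqref{hollow}. Otherwise, the $I\times I$ submatrix of $Z-Z'+Y$ is indefinite by \eqref{hollow}. The same argument applies to tangent vectors. Finally, $|Z-Z'+Y|\geq\frac34|Z-Z'|_{\mathcal E}$, and $|Y|$ is at most a constant times $|Z-Z'|_{\mathcal E}$. So $Z\mapsto Z+G(Z)$ is bi-Lipschitz, and hence an embedding.
\end{proof}

For $y\in\R^9$ set
\[
P(y)\triangleq y_1y_2y_3+y_4y_5y_6+y_7y_8y_9,\qquad L_3y\triangleq D^2P(y).
\]
The hollow matrix $L_3y$ displays the nine coordinates of $y$ in nine of the $36$ off-diagonal pairs of positions. Let $E\in\mathbb S^9$ have ones at $(1,4)$ and $(4,1)$ and zeros elsewhere. Among the remaining $26$ pairs, we use one to define a second such matrix $E'$. We use nine each to define linear maps $L_1,L_2:\R^9\to\mathbb S^9$ that display the coordinates of their argument. Thus $L_1,L_2,L_3,E,E'$ occupy disjoint off-diagonal positions, and $|L_ay|=|y|$. Let $\cL$ be the sum of the ranges of $L_1,L_2,L_3$.

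Fix $\vartheta\in C_c^\infty((-2,2))$ with $0\leq\vartheta\leq1$ and $\vartheta=1$ on $[-1,1]$.

\begin{lemma}\label{lem:bump}
There are $K\geq1$, $R>1$, $\delta_0\in(0,1]$ and $\phi\in C_c^\infty((-R,R)^9)$ such that:
\begin{enumerate}[(a)]
\item $\phi(y)=P(y)+Ky_1y_4$ for $|y|\leq1$;
\item $D^2\phi(y)-KE+Y$ is indefinite whenever $|y|\geq1$ and $|Y|\leq\delta_0$;
\item $\partial_{y_1}^2\phi(y)=0$ whenever $|y_1|\leq1$;
\item $\bar\phi(y_1)\triangleq\int\phi(y)\dd y_2\cdots\mathrm d y_9$ does not vanish identically on $(1,R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $K_0\geq1$ and $h\in(0,1]$, let $\phi_0=P\prod_i\vartheta(y_i/3)+\phi_1$, where
\[
\phi_1(y)=K_0y_1y_4\,\vartheta(y_1/h)\vartheta(y_4/h)\prod_{i\neq1,4}\vartheta(y_i).
\]
We claim that $M=D^2\phi_0(y)-K_0E$ is indefinite for all $y\neq0$, if $K_0$ is large and then $h$ is small.

If $|y|\geq2$, then $\phi_1$ vanishes near $y$, and $D^2\phi_0(y)$ is bounded independently of $K_0$ and $h$. So \eqref{hollow} applies for large $K_0$.

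Let $0<|y|<2$, and choose $i$ with $|y_i|=|y|$. Let $j,k$ be the other two indices of the monomial of $P$ containing $y_i$, ordered so that $k\notin\{1,4\}$. Write $m_{jk}$ for the scalar entries of $M$. If $|y|\leq1$, then $m_{jk}=y_i$ and $m_{kk}=0$. If $1<|y|<2$, then for an absolute constant $c$,
\[
|m_{jk}-y_i|\leq cK_0h,\qquad|m_{kk}|\leq cK_0h^2,\qquad|m_{jj}|\leq cK_0.
\]
In both cases $m_{jk}^2>m_{jj}m_{kk}$ for small $h$, which proves the claim.

Put $\phi(y)=h^{-3}\phi_0(hy)$ and $K=K_0/h$. Then (a) and (c) hold. The matrices $D^2\phi(y)-KE$ with $|y|\geq1$ form a compact subset of the open set of indefinite matrices, which gives (b). If (d) fails, we add a small nonnegative bump supported in $\{y_1>1\}$ and decrease $\delta_0$.
\end{proof}

\subsection{One step of the construction}\label{sec:step}

\paragraph{Constants.} Let $r_1\triangleq\delta_0/4$, and define
\begin{gather*}
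\chi(\xi_2,\xi_3)\triangleq\prod_{a=2,3}\prod_{i=1}^9\vartheta(2\xi_{a,i}),\qquad
\zeta(\xi)\triangleq\prod_{a=1}^3\prod_{i=1}^9\vartheta(2\xi_{a,i}/r_1),\\
\psi(\xi)\triangleq\tfrac12\zeta(\xi)\big\langle(E'+L_1\xi_2+L_2\xi_3)\xi_1,\xi_1\big\rangle.
\end{gather*}
There is $c_\psi\geq1$ such that, for all $\xi$,
\begin{equation}\label{psi}
|D^2\psi(\xi)|\leq c_\psi,\qquad\big|D^2_{11}\psi(\xi)-\zeta(\xi)(E'+L_1\xi_2+L_2\xi_3)\big|\leq c_\psi|\xi_1|.
\end{equation}
Next we fix $\eta>0$ with $c_\psi\eta\leq r_1$, and then $c_1>0$, both small enough for Lemma \ref{lem:cones} below. We put $r\triangleq\eta r_1/100$. The last parameter $\ell>0$ is taken as small as needed. \emph{Constants in $O(\cdot)$ may depend on the constants already fixed, but not on $\ell$ or on the variables.} Set
\[
s_1\triangleq\ell^3/c_1,\quad s_2\triangleq\ell/\eta,\quad s_3\triangleq\ell,\qquad
S\xi\triangleq(s_1\xi_1,s_2\xi_2,s_3\xi_3),\qquad A\xi\triangleq rS(\xi_3,\xi_1,\xi_2).
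\]
Then $A^3=\rho I$. Here and below,
\begin{equation}\label{scales}
\rho\triangleq r^3s_1s_2s_3=\frac{r^3\ell^5}{c_1\eta},\qquad
\lambda\triangleq\frac{(r\ell)^9}{\rho^2}=\frac{r^3\eta^2c_1^2}{\ell},\qquad
\mu\triangleq\frac\rho\lambda,\qquad p\triangleq\frac1{1-\mu}.
\end{equation}
Each step rescales space by $A$ and functions by $(r\ell)^3$. The corresponding map on Hessians is
\[
\cT M'\triangleq(r\ell)^3(A^{-1})^\top M'A^{-1},\qquad\text{and}\qquad\cT^3M'=\lambda M'.
\]
With $\kappa_{ab}\triangleq s_as_b/(r\ell^3)$, the relation $M=\cT M'$ reads
\begin{equation}\label{blocks}
\begin{aligned}
M'_{33}&=\kappa_{11}M_{11},&M'_{11}&=\kappa_{22}M_{22},&M'_{22}&=\kappa_{33}M_{33},\\
M'_{31}&=\kappa_{12}M_{12},&M'_{32}&=\kappa_{13}M_{13},&M'_{12}&=\kappa_{23}M_{23}.
\end{aligned}
\end{equation}
The factor $\kappa_{11}$ is of order $\ell^3$, the factors $\kappa_{12},\kappa_{13}$ are of order $\ell$, and the other three are of order $\ell^{-1}$. Also $\kappa_{11}\kappa_{22}\kappa_{33}=1/\lambda$. We write $\widetilde M\triangleq\ell^{-3}SMS$, so that $\widetilde M_{11}=r\kappa_{11}M_{11}$.

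\paragraph{The polynomials.} For a cubic form $h$ let $\mathcal Sh\triangleq(r\ell)^{-3}h\circ A$. Then $\mathcal S^3h=\mu h$. Define
\[
C_0(\xi)\triangleq P(\xi_3)+\tfrac\eta2\big\langle(L_1\xi_1+L_2\xi_2)\xi_3,\xi_3\big\rangle,\qquad C\triangleq p\,(C_0+\mathcal SC_0+\mathcal S^2C_0).
\]
Then $C=\mathcal SC+C_0$. The coefficients of $C$ are $O(1)$, and $D^2C$ is hollow. With $\theta\triangleq s_1/\ell$, a direct computation gives
\begin{equation}\label{diagC}
\begin{aligned}
D^2_{33}C(\xi)&=p\,(\eta L_1\xi_1+\eta L_2\xi_2+L_3\xi_3)\triangleq L\xi,\\
D^2_{22}C(\xi)&=p\,(\eta\theta L_1\xi_3+L_2\xi_1+L_3\xi_2),\\
D^2_{11}C(\xi)&=p\,(\theta\eta^{-1}L_1\xi_2+\theta\eta^{-2}L_2\xi_3+\eta^{-3}L_3\xi_1).
\end{aligned}
\end{equation}
In particular, $\eta|\xi|\leq|L\xi|\leq p|\xi|$. Define $B^*\in\mathbb S^9$ by
\begin{equation}\label{marker}
rB^*=KE+\eta E'+rB^*/\lambda.
\end{equation}
Its $(1,4)$ entry $b^*$ is at least $1$. Let $\cB_0$ be the nonempty compact set of hollow $B\in\mathbb S^{27}$ such that
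\begin{gather*}
B_{33}=B^*,\qquad B_{22}\in\kappa_{33}B^*+\cL,\qquad B_{11}\in\kappa_{22}\kappa_{33}B^*+\cL,\\
|B_{23}|\leq\ell^{-1/4},\quad|B_{13}|\leq\ell^{-3/4},\quad|B_{22}|\leq\ell^{-5/4},\quad|B_{12}|\leq\ell^{-3/2},\quad|B_{11}|\leq\ell^{-5/2}.
\end{gather*}
For $B\in\cB_0$ put $C_B(\xi)\triangleq C(\xi)+\frac12\langle B\xi,\xi\rangle$. By \eqref{diagC},
\begin{equation}\label{omega}
r\kappa_{11}D^2_{11}C_B(\xi)=rB^*/\lambda+L_3\omega_1(\xi_1)+\eta L_1\omega_2(\xi_2)+\eta L_2\omega_3(\xi_3),
\end{equation}
where $\omega_a(\xi_a)=p\mu\,\xi_a/s_a+b_a$, and the vectors $b_a\in\R^9$ are determined by $B_{11}$. On $Q$, every term in \eqref{omega} is $O(\ell^{1/2})$.

\paragraph{The perturbations.} Let $\cD$ be the set of points $d=(d_1,d_2,d_3)$ with $|d|\leq\frac14$ and
\[
d_1\in2Rs_1\mathbb Z^9,\qquad d_2\in s_2\mathbb Z^9,\qquad d_3\in s_3\mathbb Z^9.
\]
Given $B$ and $d$, define the point $d^*$ by the identities
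\begin{equation}\label{center}
(\xi_a-d_a)/s_a+\omega_a(\xi_a)=p\,(\xi_a-d_a^*)/s_a\quad\text{for all }\xi_a,\qquad a=1,2,3.
\end{equation}
This is possible because $1+p\mu=p$, and it gives $|S^{-1}(d^*-d)|=O(\ell^{1/2})$. Put $d^\circ\triangleq(d_1^*,d_2,d_3)$. We define
\begin{gather*}
\Phi(\xi)\triangleq\ell^3\chi(\xi_2,\xi_3)\sum_{d_1}\phi\Big(\frac{\xi_1-d_1}{s_1}\Big),\qquad
\Psi_B(\xi)\triangleq\eta\ell^3\sum_{d\in\cD}\psi\big(S^{-1}(\xi-d^\circ)\big),\\
U_B\triangleq C_B+\Phi+\Psi_B,\qquad H_B\triangleq D^2U_B.
\end{gather*}
In each of the two sums the terms have disjoint supports, contained in $\inte Q$. To each $d\in\cD$ we attach four nested sets:
\begin{itemize}
\item the \emph{slab} $\{|\xi_1-d_1|<s_1,\ |\xi_2|<\frac12,\ |\xi_3|<\frac12\}$, on which $\Phi$ is a polynomial;
\item the \emph{box} $\{|S^{-1}(\xi-d^\circ)|<r_1\}$, which contains the support of one term of $\Psi_B$;
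\item the \emph{core} $\{|S^{-1}(\xi-d^\circ)|<r_1/2\}$, on which $U_B$ is a polynomial;
\item the \emph{daughter cell} $d^*+AQ$.
\end{itemize}
The closed boxes are disjoint, and they lie in the slabs and in $\{|\xi|\leq\frac13\}$. Differentiating, we find for all $\xi\in\R^{27}$ that
\begin{equation}\label{read}
H_B(\xi)_{33}=B^*+L\xi+O(\ell).
\end{equation}
For $\xi$ in the slab of $d_1$ we have
\begin{equation}\label{slab}
\widetilde H_B(\xi)_{11}=KE+L_3\frac{\xi_1-d_1}{s_1}+\eta D^2_{11}\psi\big(S^{-1}(\xi-d^\circ)\big)+r\kappa_{11}D^2_{11}C_B(\xi).
\end{equation}
Here $d$ is the index of the box containing $\xi$. If there is no such box, $(d_2,d_3)$ is arbitrary.

The next lemma says that the construction can be repeated in each daughter cell.

\begin{lemma}\label{lem:daughter}
Let $B\in\cB_0$, $d\in\cD$ and $B_d\triangleq\cT^{-1}H_B(d^*)$. Then $B_d\in\cB_0$ and $(B_d)_{22}=\kappa_{33}(B^*+Ld^*)$. As long as $d^*+A\xi$ lies in the core of $d$,
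\[
(r\ell)^{-3}U_B(d^*+A\xi)=C_{B_d}(\xi)+\text{an affine function of }\xi.
\]
\end{lemma}

\begin{proof}
In the variable $\xi$, the cubic part of the left-hand side is $\mathcal SC+C_0=C$. Indeed, $\Phi$ contributes $P(\xi_3)$ and $\Psi_B$ contributes the rest of $C_0$. The Hessian at $\xi=0$ is $B_d$, which is hollow.

By \eqref{slab}, \eqref{omega}, \eqref{center} and \eqref{marker},
\[
\widetilde H_B(d^*)_{11}=KE+\eta E'+rB^*/\lambda=rB^*.
\]
So $(B_d)_{33}=B^*$. In the core, $\Phi$ and $\Psi_B$ do not contribute to the blocks $22$, $33$ and $23$. Hence \eqref{blocks} gives
\begin{equation}\label{recursion}
(B_d)_{22}=\kappa_{33}(B^*+Ld^*),\qquad(B_d)_{11}=\kappa_{22}\big(B_{22}+D^2_{22}C(d^*)\big).
\end{equation}
These blocks have the required form, and they are $O(\ell^{-1})$ and $O(\ell^{-9/4})$, respectively. In the same way, $(B_d)_{12}=O(\ell^{-5/4})$, $(B_d)_{13}=O(\ell^{-1/2})$ and $(B_d)_{23}=O(1)$. So all the bounds defining $\cB_0$ hold for small $\ell$.
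\end{proof}

The sets $\cB_{k+1}\triangleq\{B_d:B\in\cB_k,\ d\in\cD\}$ are compact and decreasing. Let $\cB$ be their intersection. Since $\cD$ is finite and $B\mapsto B_d$ is continuous,
\begin{equation}\label{attractor}
\cB=\{B_d:B\in\cB,\ d\in\cD\}\neq\emptyset.
\end{equation}

\subsection{The cone of Hessians}

\begin{lemma}\label{lem:cones}
If $\eta$ and then $c_1$ are small enough, independently of $r$ and $\ell$, there are indefinite cones $\Sigma_\Phi$ and $\Sigma_\Psi$ such that, for all $B\in\cB$:
\begin{enumerate}[(a)]
\item $H_B(\xi)\in\Sigma_\Phi$ if $\xi\in\R^{27}$ lies in no box;
\item $H_B(\xi)\in\Sigma_\Psi$ if $\xi$ lies in a slab.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:graph} twice. For a smooth function $h$ with compact support, the map $(t,t\xi)\mapsto th(\xi)$ on the half-space $\{t>0\}$ has the bounded partial derivatives $h(\xi)-Dh(\xi)\xi$ and $Dh(\xi)$. In this proof $c$ depends only on $\phi,\chi,\psi$.

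(a) Let $\mathcal E$ consist of the positions of $E,L_1,L_2,L_3$ in the block $33$. Let $\mathcal Z$ be defined by positivity at the position of $E$. For $Z\in\mathcal Z$, define $t>0$ and $\xi$ by requiring $Z_{33}$ to agree with $t(B^*+L\xi)$ at the positions in $\mathcal E$. Then $(t,t\xi)$ is linear in $Z$, with $|(t,t\xi)|\leq|Z|_{\mathcal E}/\eta$. Put $G(Z)\triangleq tD^2\Phi(\xi)$.

The function $D^2_{33}\Phi$ is supported in $Q$. It is bounded by $c\ell^3$, and its derivative is bounded by $c\ell^3/s_1=cc_1$. So the hypothesis of Lemma \ref{lem:graph} holds when $c_1/\eta$ is small. Let $\Sigma_\Phi$ be the resulting cone. Outside the boxes, $H_B(\xi)=Z+G(Z)$ with $Z=D^2C_B(\xi)$.

(b) We work with the matrices $\widetilde M$. In the slab of $d_1$, put $\tilde\xi\triangleq S^{-1}(\xi-(d_1^*,0,0))$. Then
\[
\widetilde H_B(\xi)=Z+\eta D^2\bar\psi(\tilde\xi),\qquad
\bar\psi(\tilde\xi)\triangleq\sum_{d_2,d_3}\psi\big(\tilde\xi-(0,d_2/s_2,d_3/s_3)\big),
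\]
where $Z=\ell^{-3}SD^2(C_B+\Phi)(\xi)S$ is hollow. The function $\bar\psi$ does not depend on $B$ or $d_1$. It is supported in $\{|\tilde\xi|\leq1/\ell\}$, and its derivatives up to order three are bounded by $c$.

By \eqref{omega} and \eqref{center}, the $L_3$-entries of $Z_{11}$ display $p\tilde\xi_1$. Since $Z_{33}=(B^*+L\xi)/\ell$, its $L_2$-entries display $p\tilde\xi_2$, its $L_3$-entries display $p\tilde\xi_3$, and its $E$-entry is $b^*/\ell$. Let $\mathcal E$ consist of these four groups of positions, and let $\mathcal Z$ be defined by positivity of the last one.

For a general $Z\in\mathcal Z$, define $t>0$ and $\tilde\xi$ by requiring these entries to be $pt\tilde\xi$ and $tb^*/\ell$. Put $G(Z)\triangleq t\eta D^2\bar\psi(\tilde\xi)$. The linear functions $t$ and $t\tilde\xi$ of $Z$ are bounded by $\ell|Z|_{\mathcal E}$ and $|Z|_{\mathcal E}$. Hence the Lipschitz constant of $G$ is at most $c\eta(\ell(1+1/\ell)+1)$, which is at most $\frac14$ for small $\eta$. Lemma \ref{lem:graph} gives an indefinite cone, and we undo the congruence $M\mapsto\widetilde M$ to obtain $\Sigma_\Psi$.
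\end{proof}

Let $\Omega_B$ be $Q$ with the interiors of the daughter cells removed. Define
\[
\cK_0\triangleq\{tH_B(\xi):t>0,\ B\in\cB,\ \xi\in\Omega_B\},\qquad\cK\triangleq\cK_0\cup\cT\cK_0\cup\cT^2\cK_0.
\]
Since $\cT^3$ is a positive scalar, $\cT\cK=\cK$. We write $\cK_0=\cK_\Phi\cup\cK_\Psi$, where in $\cK_\Phi$ the point $\xi\in\Omega_B$ lies in no box, and in $\cK_\Psi$ it lies in the closure of a box. By Lemma \ref{lem:cones},
\[
\cK_\Phi\subset\Sigma_\Phi,\qquad\cK_\Psi\subset\Sigma_\Psi.
\]
The parameters $(B,\xi)$ range over compact sets, and $H_B(\xi)$ is indefinite by \eqref{read} and \eqref{hollow}. So all elements of $\cK$ are indefinite, and the cones $\cK_\Phi,\cK_\Psi,\cK$ are closed in $\mathbb S^{27}\setminus\{0\}$.

The following lemma compares Hessians from different stages of the construction.

\begin{lemma}\label{lem:locate}
Let $M=tH_B(\xi)$ with $t>0$, $B\in\cB$ and $\xi\in\R^{27}$. Suppose that $M-M'$ is semidefinite.
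\begin{enumerate}[(a)]
\item If $M'\in\cK_\Psi\cup\cT\cK_0$, then $\xi$ lies in a slab.
\item If $M'\in\cT\cK_0$, then $\xi$ lies in a core of $U_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
After dividing $M$ and $M'$ by a positive number, we may assume that $M'=H_{B'}(\xi')$ with $\xi'$ in a closed box, or that $M'=\cT H_{B'}(\xi')$ with $\xi'\in Q$.

\textbf{Step 1.} We first show that, for some $\xi''$ with $|\xi''|\leq\frac13$,
\begin{equation}\label{Mprime}
M'_{33}=B^*+L\xi''+O(\ell),\qquad|\widetilde M'_{11}-KE|\leq2r_1+O(\ell^{1/2}).
\end{equation}
In the first case this follows from \eqref{read}, \eqref{slab} and \eqref{psi}, with $\xi''=\xi'$.

In the second case, \eqref{attractor} shows that $B'$ comes from a daughter cell. So $B'_{22}=\kappa_{33}(B^*+L\xi'')$, where $\xi''$ is the center of that cell. We have $H_{B'}(\xi')_{22}=B'_{22}+O(1)$ and $1/\kappa_{33}=r\ell$, and the first part of \eqref{Mprime} follows from \eqref{blocks}. Moreover, $\widetilde M'_{11}=rH_{B'}(\xi')_{33}$. Hence \eqref{read} and \eqref{marker} give
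\begin{equation}\label{Mprime2}
|\widetilde M'_{11}-KE-\eta E'|\leq2r.
\end{equation}
This implies the second part of \eqref{Mprime}.

\textbf{Step 2.} The matrix
\[
(M-M')_{33}=(t-1)B^*+L(t\xi-\xi'')+O((1+t)\ell)
\]
is semidefinite. Its first two terms are hollow and occupy disjoint positions. By \eqref{hollow}, both are $O((1+t)\ell)$. Therefore $t=1+O(\ell)$ and $\xi=\xi''+O(\ell)$. In particular, $|\xi|<\frac12$, and $\chi=1$ near $\xi$.

Suppose that $\xi$ lies in no slab. Then $\Psi_B$ vanishes near $\xi$, and $\widetilde M_{11}=D^2\phi(y)+O(\ell^{1/2})$ for some $|y|\geq1$. By \eqref{Mprime} and Lemma \ref{lem:bump}(b), the matrix $\widetilde M_{11}-\widetilde M'_{11}$ is indefinite, since $2r_1=\delta_0/2$. This contradiction proves (a).

\textbf{Step 3.} Now let $M'\in\cT\cK_0$. Take $d$ as in \eqref{slab}, and put $\hat\xi=S^{-1}(\xi-d^\circ)$. By \eqref{slab}, \eqref{psi} and \eqref{Mprime2},
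\[
\widetilde M_{11}-\widetilde M'_{11}=\Big[L_3\hat\xi_1+\eta(\zeta(\hat\xi)-1)E'+\eta\zeta(\hat\xi)(L_1\hat\xi_2+L_2\hat\xi_3)\Big]+Y,\qquad|Y|\leq\tfrac14|\hat\xi_1|+3r.
\]
The terms in the bracket are hollow and occupy disjoint positions. By \eqref{hollow}, each of them is at most $\frac12|\hat\xi_1|+6r$. Hence
\[
|\hat\xi_1|\leq12r,\qquad\eta(1-\zeta(\hat\xi))\leq12r,\qquad\eta\zeta(\hat\xi)\,|(\hat\xi_2,\hat\xi_3)|\leq12r.
\]
It follows that $\zeta(\hat\xi)\geq\frac12$ and $|\hat\xi|\leq24r/\eta<r_1/2$. This proves (b).
\end{proof}

\begin{proposition}\label{prop:cone}
The difference of two distinct elements of $\cK$ is indefinite. Every element of $\cK$ has a neighborhood whose intersection with $\cK$ lies in an indefinite cone.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Let $M,M'\in\cK$, with $M-M'$ semidefinite. After applying a power of $\cT$ and possibly exchanging the two matrices, we have $M\in\cK_0$ and $M'\in\cK_0\cup\cT\cK_0$. It suffices to show that they lie in a common indefinite cone, since then $M=M'$.

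If both belong to $\cK_\Phi$, they lie in $\Sigma_\Phi$. If both belong to $\cK_0$ and one belongs to $\cK_\Psi$, they lie in $\Sigma_\Psi$, by Lemmas \ref{lem:locate}(a) and \ref{lem:cones}(b).

It remains to consider $M=tH_B(\xi)$ with $\xi\in\Omega_B$, and $M'\in\cT\cK_0$. By Lemma \ref{lem:locate}(b), $\xi$ lies in the core of some $d$. Write $\xi=d^*+A\xi'$. Then $|\xi'|\geq1$, and Lemma \ref{lem:daughter} gives
\begin{equation}\label{coreHessian}
\cT^{-1}M=tD^2C_{B_d}(\xi')=tH_{B_d}(\xi')\in\Sigma_\Phi.
\end{equation}
The point $\xi'$ lies in no slab. So Lemma \ref{lem:locate}(a), applied to $\cT^{-1}M$ and $\cT^{-1}M'$, shows that $\cT^{-1}M'\notin\cK_\Psi$. Hence $\cT^{-1}M'\in\cK_\Phi$, and both $M$ and $M'$ lie in $\cT\Sigma_\Phi$.

\textbf{Step 2.} Taking $M'=M$ in the last case, we see that every $M\in\cK_0\cap\cT\cK_0$ belongs to $\cK_\Psi$ and not to $\cT\cK_\Psi$. Applying $\cT$ to this statement gives $\cT\cK_0\cap\cT^2\cK_0\subset\cT\cK_\Psi$. So no matrix belongs to all three of $\cK_0,\cT\cK_0,\cT^2\cK_0$. Up to a power of $\cT$, a given $M\in\cK$ therefore falls into one of three cases.

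(i) $M$ belongs only to $\cK_0$, and $M\notin\cK_\Psi$. By closedness, the nearby elements of $\cK$ lie in $\cK_\Phi\subset\Sigma_\Phi$.

(ii) $M$ belongs only to $\cK_0$, and $M\in\cK_\Psi$. By Lemma \ref{lem:locate}(a), every representation $M=tH_B(\xi)$ with $\xi\in\Omega_B$ has $\xi$ in a slab. Slabs are open and the parameter set is compact, so the same holds for the nearby elements of $\cK_0$. They lie in $\Sigma_\Psi$.

(iii) $M\in\cK_0\cap\cT\cK_0$. The nearby elements of $\cT\cK_0$ lie in $\cT\cK_\Phi\subset\cT\Sigma_\Phi$. By Lemma \ref{lem:locate}(b) and compactness, the nearby elements of $\cK_0$ come from points of cores. By \eqref{coreHessian}, they also lie in $\cT\Sigma_\Phi$.
\end{proof}

\subsection{The control sets and the diffusion}

\begin{lemma}\label{lem:operator}
There are $\Gamma_1,\Gamma_2,\sigma,\bar\sigma$ satisfying Assumptions \ref{a1} and \ref{a2} with $n=26$, such that $F=0$ on $\cK$.
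\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\cN\triangleq\{M\in\cK:\|M\|=1\}$, a compact set. We claim that near each $(M_0,M_0')\in\cN\times\cN$ there is a continuous positive definite matrix function of the form $b(M,M')=b'(M)+b''(M')$ such that
\begin{equation}\label{signs}
\tr(b(M,M')M)\geq0\geq\tr(b(M,M')M').
\end{equation}

Let $M_0\neq M_0'$. By Proposition \ref{prop:cone}, the segment from $M_0$ to $-M_0'$ consists of indefinite matrices. We separate it strictly from the cone of negative semidefinite matrices and perturb the separating matrix slightly. This gives a positive definite $b$ with $\tr(bM_0)>0>\tr(bM_0')$, and this constant works nearby.

Let $M_0=M_0'$, and let $\Sigma$ be an indefinite cone containing $\cK$ near $M_0$. Its tangent space at $M_0$ contains no nonzero semidefinite matrix. By separation, it is orthogonal to some positive definite matrix. Extend this matrix to a continuous normal field $\nu$ on $\Sigma$ near $M_0$. Since $\Sigma$ is a cone, $\tr(\nu(M)M)=0$. Since $\Sigma$ is smooth and embedded, $|\tr(\nu(M)M')|\leq k\|M-M'\|^2$ for some $k$ and all $M,M'\in\Sigma$ near $M_0$. Put
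\[
b(M,M')\triangleq\nu(M)+2k(M-M').
\]
For unit matrices, $2\tr((M-M')M)=\|M-M'\|^2=-2\tr((M-M')M')$. So \eqref{signs} holds, and $b$ is positive definite in a small neighborhood.

\textbf{Step 2.} Take a finite continuous partition of unity $\{\pi_i\}$ on $\cN$, so fine that each product $\operatorname{supp}\pi_i\times\operatorname{supp}\pi_j$ lies in a neighborhood from Step 1. Let $b_{ij}$ be the corresponding function. Then $\sum_{i,j}\pi_i(M)\pi_j(M')b_{ij}(M,M')$ is positive definite and satisfies \eqref{signs} on $\cN\times\cN$.

Each entry of this matrix is a finite sum of products of a function of $M$ and a function of $M'$. So the matrix equals $\hat a(e_1(M),e_2(M'))$, where $e_1,e_2$ are continuous maps into Euclidean spaces and $\hat a$ is bilinear. Let $\Gamma_k$ be the convex hull of $e_k(\cN)$. By bilinearity, $\hat a$ is positive definite on $\Gamma_1\times\Gamma_2$, and
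\begin{equation}\label{saddle}
\tr\big(\hat a(e_1(M),u_2)M\big)\geq0\geq\tr\big(\hat a(u_1,e_2(M))M\big)\qquad(M\in\cN,\ u_k\in\Gamma_k).
\end{equation}

Let $a$ be $\hat a$ divided by its first diagonal entry. The Cholesky factorization puts $a$ in the form \eqref{amatrix}, with $\sigma,\bar\sigma$ analytic and $\bar\sigma$ invertible. In each control separately, $\tr(aM)$ is a ratio of affine functions with positive denominator. It is therefore both quasi-convex and quasi-concave, and Assumption \ref{a2} follows from Sion's minimax theorem \cite{Sion}. By \eqref{saddle}, $F=0$ on $\cN$, and hence on $\cK$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pde}}\label{sec:proofpde}

\textbf{Step 1: the function $U$.} We define cells recursively. The only cell of generation $0$ is $Q$, with local coordinate $\hat\xi=\xi$ and a fixed matrix $B_0\in\cB$. A cell of generation $j$ is the image of $Q$ under an affine map with linear part $A^j$, and it carries a matrix $B\in\cB$. Its daughters are the sets $d^*+AQ$ in its local coordinate, and they carry the matrices $B_d$. Let $\cC_j$ be the union of the cells of generation $j$, and let $\cC\triangleq\bigcap_j\cC_j$. Define
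\[
U(\xi)\triangleq C_{B_0}(\xi)+\sum_{j\geq0}(r\ell)^{3j}\sum_{\text{cells of generation }j}(\Phi+\Psi_B)(\hat\xi).
\]
The gradient of the $j$th term is at most a constant (depending on $\ell$) times $(\lambda\rho)^{j/3}$, and $\lambda\rho=O(\ell^4)$. So $U\in C^1$. It is smooth off $\cC$, and it equals $C_{B_0}$ near $\partial Q$.

By Lemma \ref{lem:daughter} and induction, on a cell of generation $j$ we have
\begin{equation}\label{local}
U=\text{affine}+(r\ell)^{3j}\big[C_B(\hat\xi)+O(\ell^3)\big].
\end{equation}
On the part of that cell outside $\cC_{j+1}$, we also have
\begin{equation}\label{hessU}
D^2U=\cT^jH_B(\hat\xi)\in\cK.
\end{equation}

\textbf{Step 2: the equation.} By \eqref{hessU} and Lemma \ref{lem:operator}, $F(D^2U)=0$ on $Q\setminus\cC$.

Let $\xi\in\cC$, and consider the cell of generation $3j$ that contains it. This cell is a cube of side $2\rho^j$, and $|\hat\xi|\leq\frac13$. Let $h_\pm\in\R^{27}$ have first and fourth coordinates of the third block equal to $\frac12$ and $\pm\frac12$, and all other coordinates zero. The symmetric second difference of the cubic $C_B$ at $\hat\xi$ with step $h_\pm$ is $\langle D^2C_B(\hat\xi)h_\pm,h_\pm\rangle=\pm b^*/2$. By \eqref{local} and \eqref{scales},
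\[
\pm\big[U(\xi+\rho^jh_\pm)+U(\xi-\rho^jh_\pm)-2U(\xi)\big]\geq\tfrac14\lambda^j\rho^{2j}.
\]
Since $\lambda>1$, no $C^2$ function touches $U$ at $\xi$ from either side. The viscosity inequalities are thus vacuous on $\cC$, and (a) follows.

\textbf{Step 3: the size of the singularity.} The fraction of the volume of $Q$ covered by daughter cells is
\[
\#\cD\cdot|\det A|\geq(8Rs_1)^{-9}(4s_2)^{-9}(4s_3)^{-9}\cdot r^{27}(s_1s_2s_3)^9=r^{27}(128R)^{-9}.
\]
\emph{This lower bound does not depend on $\ell$.} Let $\tau<1$ be the cube of this fraction, so that $\vol(\cC_{3j})=2^{27}\tau^j$. In particular, $\cC$ is a null set. Define $\mathsf d$ by $\tau=\rho^{27-\mathsf d}$. By \eqref{scales}, $\lambda\to\infty$ and $\rho\to0$ as $\ell\to0$. We now fix $\ell$ so small that
\begin{equation}\label{final}
\lambda^\delta\tau>1,\qquad\mathsf d>27-\delta.
\end{equation}

By \eqref{hessU} and \eqref{read}, $|D^2U|\geq\lambda^j/2$ on $\cC_{3j}\setminus\cC_{3j+1}$. This set has volume $(1-\tau^{1/3})2^{27}\tau^j$, so (b) follows from \eqref{final}.

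Let $\mathfrak m_j$ be the normalized Lebesgue measure on $\cC_{3j}$. For $i\leq j$, it gives mass $\rho^{i\mathsf d}$ to each cube of generation $3i$. These cubes are disjoint and have side $2\rho^i$, so a ball of radius $\rho^i$ meets a bounded number of them. At radii below $\rho^j$ we use the density bound $\tau^{-j}$. We obtain
\begin{equation}\label{frostman}
\mathfrak m_j(\{\xi':|\xi'-\xi|\leq s\})\leq c\,s^{\mathsf d}\qquad(\xi\in\R^{27},\ s>0),
\end{equation}
with $c$ independent of $j$. A weak limit point of $\mathfrak m_j$ is supported on $\cC$ and satisfies the same bound. By the mass distribution principle, $\dim\cC\geq\mathsf d$. This proves (c).\qed

\section{The value of the game}\label{sec:game}

We now prove Theorem \ref{thm:game}. Take the objects of Section \ref{sec:pde} with $\delta=1$. Then $\lambda\tau>1$ and $\mathsf d>26$. From now on constants may depend on $\ell$. We split $\xi=(w,x)\in\R\times\R^{26}$, where $w$ is the first coordinate of $\xi_1$.

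\subsection{The running payoff}

Fix a point $w_0$ in the projection of $\cC$ on the $w$-axis. Let $g$ be the product of $U$ and a smooth cutoff function equal to $1$ near $Q$. Put $f_0\triangleq0$ on $Q$ and $f_0\triangleq-F(D^2g)$ outside $Q$. The function $g$ is smooth off $\cC$, and $F(D^2g)=0$ on $Q\setminus\cC$. So $f_0$ is Lipschitz. Define
\[
f(t,w,x)\triangleq g(w_0+w,x)+(T-t)f_0(w_0+w,x).
\]
Then Assumption \ref{a3} holds.

By homogeneity of $F$, the function $(T-t)g(w_0+w,x)$ solves \eqref{parabolic} classically where $(w_0+w,x)\notin\cC$. At the other points with $t<T$, it admits no test functions, by Theorem \ref{thm:pde}(c). So Lemma \ref{lem:BL} gives
\begin{equation}\label{value}
V(t,x)=(T-t)\,g(w_0+W(t),x).
\end{equation}
We may assume that $T'<T$. The factor $T-t$ then has no effect on the semimartingale property.

\begin{lemma}\label{lem:variation}
Let $G$ be continuous on $\R^k$ and $C^2$ off a closed set $\mathcal N_0$. Let $\Xi$ be a Brownian motion with constant covariance matrix $a$. If $G(\Xi)$ is a semimartingale on $[0,T']$, then
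\[
\int_0^{T'}\mathbf 1_{\{\Xi(t)\notin\mathcal N_0\}}\big|\tr(aD^2G(\Xi(t)))\big|\dd t<\infty\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
The process $G(\Xi)$ is continuous, so it has a unique continuous finite variation part. Apply It\^o's formula from a rational time until $\Xi$ first comes within distance $1/i$ of $\mathcal N_0$, where $i\in\mathbb N$. On this stochastic interval, the finite variation part has density $\frac12\tr(aD^2G(\Xi))$. These countably many intervals cover $\{t\in(0,T'):\Xi(t)\notin\mathcal N_0\}$. So the integral is at most twice the total variation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:game}(a)}

Let $m(w)\triangleq\int g(w,x)\gamma(x)\dd x$. Then $m=m_0+\sum_jm^{(j)}$, where $m_0$ is smooth and $m^{(j)}$ is the integral over $x$ of the $j$th term in the series for $U$. We have to exclude cancellations in these integrals.

\textbf{Step 1: the cells form a grid.} By \eqref{diagC}, each $\cL$-entry of a diagonal block of $D^2C(\xi)$ is a multiple of one scalar coordinate of $\xi$. We say that this position is \emph{attached} to that coordinate. By \eqref{omega} and \eqref{center}, a scalar coordinate of $d^*$ depends only on the same coordinate of $d$ and on the entries of $B$ attached to it. By \eqref{recursion} and \eqref{diagC}, the same is true of the entries of $B_d$ attached to that coordinate, after the blocks are relabeled by $A$.

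By induction, the projection of a cell on the $w$-axis depends only on the $w$-components of the successive indices $d$. Its projection on $\R^{26}$ depends only on the other components. Since $\cD$ is a product set,
\[
\cC_j=I_j\times Y_j,
\]
where $I_j$ is a union of disjoint intervals of equal length. Each interval of $I_j$ contains the same number of intervals of $I_{j+1}$. The function $m$ is smooth off the closed set $I_\infty\triangleq\bigcap_jI_j$, and $w_0\in I_\infty$.

\textbf{Step 2: earlier generations do not contribute.} We claim that $(m^{(i)})''=0$ on $I_{i+1}$. Let $w\in I_{i+1}$, and consider any cell of generation $i$ above $w$. By Step 1, $w$ lies in the projection of a daughter of this cell, and hence in the projections of its core and its slab. In the local coordinates, $w$ is the first coordinate of one of the three blocks.

For such $w$, and for \emph{all} values of the other variables, $\partial_w^2\Phi=\partial_w^2\Psi_B=0$. For $\Phi$ this follows from Lemma \ref{lem:bump}(c) if $w$ belongs to the first block, and from the product form of $\chi$ otherwise. For $\Psi_B$ it follows because $\psi$ is the product cutoff $\zeta$ times a polynomial that is affine in each variable. This proves the claim.

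\textbf{Step 3: $m''$ is not integrable near $w_0$.} In generation $3j$, the local coordinate $\hat w$ of $w$ is the first coordinate of the first block. In an interval of $I_{3j}$, consider the points at which
\[
y\triangleq(\hat w-d_{1,1})/s_1\in(1,R)\quad\text{for some }d\in\cD.
\]
These points lie outside the projections of the closed boxes. So $\Psi_B$ and all later generations vanish near them. By Step 2, at these points
\[
m''(w)-m_0''(w)=c\,\lambda^j\vol(Y_{3j})\,\bar\phi''(y),
\]
where $c>0$ does not depend on $j$. By Lemma \ref{lem:bump}(d), $\bar\phi''$ is not identically zero on $(1,R)$.

Let $I$ be the interval of $I_{3i}$ that contains $w_0$. For $j\geq i$, we sum over the intervals of $I_{3j}$ inside $I$ and obtain
\[
\int_{I\setminus I_\infty}|m''-m_0''|\dd w\geq c\,\lambda^j\vol(Y_{3j})\,\vol(I\cap I_{3j})=c_i\,(\lambda\tau)^j,
\]
with $c_i>0$ independent of $j$. The right-hand side tends to infinity with $j$. Since $i$ is arbitrary, $|m''|\mathbf 1_{\R\setminus I_\infty}$ is not integrable on any neighborhood of $w_0$.

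\textbf{Step 4.} The local time of $w_0+W$ at time $T'$ is a.s.\ continuous in the level and positive at $w_0$. By Step 3 and the occupation times formula,
\[
\int_0^{T'}\big(|m''|\mathbf 1_{\R\setminus I_\infty}\big)(w_0+W(t))\dd t=\infty\quad\text{a.s.}
\]
By Lemma \ref{lem:variation}, $m(w_0+W)$ is not a semimartingale on $[0,T']$. Together with \eqref{value}, this proves (a).\qed

\subsection{Proof of Theorem \ref{thm:game}(b)}

Under a constant pair of controls, $\Xi\triangleq(w_0+W,X)$ is a Brownian motion in $\R^{27}$ with a positive definite covariance matrix $a$.

\textbf{Step 1.} We show that
\begin{equation}\label{positive}
\inf_{B\in\cB}\int_{\Omega_B}|\tr(aH_B)|\dd\xi>0.
\end{equation}
The integral is continuous in $B$, and $\cB$ is compact. If the integral vanished for some $B$, then $U_B$ would solve an elliptic equation with constant coefficients on the connected open set $\inte\Omega_B$. It would be real analytic there. As $U_B=C_B$ near $\partial Q$, we would have $U_B=C_B$ on $\Omega_B$. This is false, because $\Phi$ does not vanish identically outside the slabs.

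\textbf{Step 2.} Define
\[
h_j\triangleq(\lambda\tau)^{-j}\,|\tr(aD^2U)|\,\mathbf 1_{\cC_{3j}\setminus\cC_{3j+1}},\qquad N_j\triangleq\int_0^{T'}h_j(\Xi(t))\dd t.
\]
By \eqref{hessU} and \eqref{positive}, the integrals $\int h_j\dd\xi$ are bounded below by a positive constant. The expected occupation density of $\Xi$ on $[0,T']$ is bounded below on $Q$. So $\mathbb EN_j\geq c_2$ for some $c_2>0$ and all $j$.

By \eqref{hessU} again, $h_j\dd\xi\leq c\,\mathfrak m_j$. The Green function of $\Xi$ is at most $c|\xi-\xi'|^{-25}$. The Markov property, \eqref{frostman} and $\mathsf d>25$ give
\[
\mathbb EN_j^2\leq c\,\Big(\sup_\xi\int|\xi-\xi'|^{-25}\,\mathfrak m_j(\mathrm d\xi')\Big)^2\leq c.
\]
By the Paley-Zygmund inequality, the probabilities $\mathbb P(N_j\geq c_2/2)$ are bounded below by a positive constant. Hence, with positive probability, $N_j\geq c_2/2$ for infinitely many $j$. On this event,
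\[
\int_0^{T'}\mathbf 1_{\{\Xi(t)\notin\cC\}}\big|\tr(aD^2g(\Xi(t)))\big|\dd t\geq\sup_j\,(\lambda\tau)^jN_j=\infty.
\]
Lemma \ref{lem:variation} and \eqref{value} complete the proof.\qed

\section{A cone-constrained SLQ example}\label{sec:lq}

The cones in \cite{ZX} are convex, whereas the scalar control theory of Hu and Zhou \cite{HZ} allows arbitrary closed cones. We show that with such cones a pointwise failure already occurs in the plane, for a degenerate SLQ game.

Let $\mathsf J$ be the matrix of the rotation of $\R^2$ by a right angle. The state equation is
\[
\dd X(s)=-\tfrac12X(s)\dd s+\mathsf JX(s)\dd W(s),\qquad X(t)=x\in\R^2.
\]
The controls are square integrable and take values in the closed cones
\[
\Gamma_1\triangleq\{(b,be):b\geq0,\ e\in\{0,4^{-1},4^{-2},\dots\}\},\qquad\Gamma_2\triangleq\{(b,\pm b):b\geq0\}.
\]
The terminal payoff is zero, and the running payoff is
\[
-\|u_1\|^2+\tfrac12\|u_2\|^2+2u_{1,2}u_{2,2}+2\big\langle u_1-u_2,\,e^{-\mathsf JW(s)}X(s)\big\rangle.
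\]
This is a quadratic form in $(X,u_1,u_2)$ with bounded coefficients. The resulting functional is uniformly concave in $u_1$ and uniformly convex in $u_2$.

\begin{proposition}
For some unit vector $x$, Player 1's value $V_1(\cdot,x)$ in this game is not a semimartingale on $[0,T]$.
\end{proposition}

\begin{proof}
The vector $z=e^{-\mathsf JW(s)}X(s)=e^{-\mathsf JW(t)}x$ does not depend on $s$ or on the controls. Player 2 can use a Borel pointwise best response, and Player 1 can use a control that is constant in time. Hence $V_1(t,x)=(T-t)H(z)$, where
\[
H(z)=\max_{u_1\in\Gamma_1}\Big[\|z\|^2-\|u_1-z\|^2-\big((z_1+|z_2-u_{1,2}|)^+\big)^2\Big].
\]
The function $H$ is positively homogeneous of degree two, and $H(1,s)=s^2-k(s)$ with
\[
k(s)=\min_{u_1\in\Gamma_1}\big[(u_{1,1}-1)^2+2|s-u_{1,2}|+2|s-u_{1,2}|^2\big].
\]
Let $e=4^{-j}$ with $j\geq2$. Then $k(e)=k(4e)=0$. If $u_1\in\Gamma_1$ and $|2e-u_{1,2}|<e/2$, then $u_{1,1}\in4^i(\frac32,\frac52)$ for some integer $i$, and so $|u_{1,1}-1|\geq\frac38$. It follows that $k(2e)\geq\min\{e,\frac9{64}\}=e$.

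Thus the difference quotient of $k$ is at least $1$ on $[e,2e]$ and at most $-\frac12$ on $[2e,4e]$, for every $j\geq2$. So $k$ is not a difference of convex functions near $0$. The same is then true of $\theta\mapsto H(\cos\theta,\sin\theta)$.

Suppose that $V_1(\cdot,x)$ is a semimartingale for every unit vector $x$. Then this function of a Brownian motion is a semimartingale on $[0,T/2]$ for every starting point, and hence on $[0,\infty)$ by the Markov property. But a function of linear Brownian motion is a semimartingale for every starting point only if it is locally a difference of convex functions \cite[Section 5]{CJPS}. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Nondegenerate noise, convex compact control sets, the Isaacs condition and Lipschitz data do not make the value of a zero-sum game a semimartingale. Beyond models with special structure, such as the scalar SLQ games of \cite{ZX}, the value therefore cannot always be described by a backward stochastic equation in the usual sense. The obstruction is analytic: a solution of a uniformly elliptic Isaacs equation can have a non-integrable Hessian.

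Several questions remain. (1) We do not know the smallest dimensions in which Theorems \ref{thm:game} and \ref{thm:pde} hold. (2) Our operator $F$ and our running payoff are only shown to be Lipschitz, and one may ask for smooth ones. (3) Our examples say nothing about SLQ games with convex constraints, or about games with a prescribed ellipticity ratio. It would be interesting to find how large this ratio must be for the semimartingale property to fail.

\end{document}
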